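# Multi-point Step Size Gradient Method without Line Search: Global Convergence and the Sharp Order of Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

The Barzilai–Borwein (BB) method may fail on smooth strongly convex functions, so BB step sizes and their multi-point extensions are normally protected by a line search or a cap. We show that enough points make this protection unnecessary. The step size studied here is the weighted least squares solution of the quasi-Newton equations between all pairs of iterates, and it is never modified. Let $\kappa$ be the condition number. If the weights fade over $m\ge C\kappa$ iterations, the method converges R-linearly from all starting points, with constants independent of the dimension. The order of this threshold is sharp: for every large $m$ there is a function on $\ell^2$ with $\kappa=O(m)$ on which the iterates are unbounded. A version using only the last $O(\kappa\log^2 2\kappa)$ points also converges globally. In contrast, the short three-point formula of Sun, Zhao and Wang, extended to $M$ points, fails in $R^3$ with $\kappa=O(M)$. With equal weights the new method has no parameter and also converges on nonsmooth strongly convex functions.

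**Key words:** Unconstrained optimization, BB method, Multi-point step size, Least squares, Global convergence, Memory length

## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathcal H} f(x), \tag{1.1}$$

where $\mathcal H$ is $R^n$ or any real Hilbert space, and its solution by gradient iterations

$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=\nabla f(x_k). \tag{1.2}$$

Barzilai and Borwein [1] obtained $\alpha_k$ by fitting a scalar matrix to the quasi-Newton equation of the last two points. Their short step size is

$$\alpha_k^{BB_2}=\frac{\langle x_k-x_{k-1},g_k-g_{k-1}\rangle}{\|g_k-g_{k-1}\|^2}. \tag{1.3}$$

For strictly convex quadratics, global convergence is due to Raydan [2] and R-linear convergence to Dai and Liao [3]. Yang and Yuan [4] found the sharp worst-case rate and showed that it holds locally for nonquadratic functions. Globally, however, Burdakov, Dai and Huang [5] showed that the method can cycle on a smooth strongly convex function of one variable.

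The known remedies overrule the formula. Raydan [6] added a nonmonotone line search, and [5] bounds the length of the step. Malitsky and Mishchenko [7] limit the growth of the step size. Zhou, Ma and Yang [8] and Ou and Themelis [9] use such limits to globalize BB-type rules on convex functions.

Another approach is to give the formula more information, as in Fletcher's limited memory method [10]. Sun, Zhao and Wang [11] fitted the step size to three points and remarked that any number $M$ of points can be used. Their short formula then reads

$$\alpha_k^{TBB_2}=\frac{\sum_{j=1}^{M-1}\langle x_k-x_{k-j},g_k-g_{k-j}\rangle}{\sum_{j=1}^{M-1}\|g_k-g_{k-j}\|^2}. \tag{1.4}$$

Their global convergence proof rests on clipping and an Armijo search, and applies equally to (1.3). It therefore leaves open what the extra points achieve.

We ask whether extra points alone can give global convergence, and how many are needed. We extend the fit of [11] to all pairs of iterates, with weights that fade over $m$ iterations. Duda [12] proposed related regressions with moving averages for estimating learning rates. For $\mu$-strongly convex functions with $L$-Lipschitz gradient and $\kappa=L/\mu$, we prove the following.

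1. If $m\ge 10^6\kappa$, the unmodified iteration converges globally and R-linearly. So does a version with $O(\kappa\log^2 2\kappa)$ points. If $m$ is allowed to grow, no knowledge of $\kappa$ is needed (Theorems 1 and 3, Corollary 1).
2. With equal weights, convergence extends to nonsmooth functions (Theorem 2).
3. For absolute constants $c,m_0>0$, the new method can diverge whenever $m_0\le m\le c\kappa$, and (1.4) can fail whenever $M\le c\kappa$ (Theorems 4 and 5).

To our knowledge, published global convergence theorems for BB-type methods on this class all use a line search or a safeguard.

Section 2 constructs the step size, and Section 3 states the algorithm. Sections 4, 5 and 6 treat global convergence, nonsmooth functions and linear convergence. Section 7 contains the lower bounds.

## 2. Construction of the multi-point step size formula

If $\alpha I$ is to approximate the inverse Hessian, then every pair of iterates supplies an equation $\alpha(g_i-g_j)=x_i-x_j$. Give the point $x_j$ a weight $w_j>0$ and solve

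$$\min_\alpha\sum_{0\le i<j\le k}w_iw_j\|\alpha(g_i-g_j)-(x_i-x_j)\|^2 .$$

With all sums taken over $0\le i<j\le k$, put

$$X_k=\sum w_iw_j\|x_i-x_j\|^2,\quad N_k=\sum w_iw_j\langle x_i-x_j,g_i-g_j\rangle,\quad D_k=\sum w_iw_j\|g_i-g_j\|^2 .$$

The solution is

$$\alpha_k=N_k/D_k. \tag{2.1}$$

We describe the weights by *memory lengths* $m_k$ satisfying

$$m_1\ge2,\qquad m_k\le m_{k+1}\le m_k+1. \tag{2.2}$$

Let $T_0=w_0=1$ and, for $k\ge1$,

$$\epsilon_k=1/m_k,\qquad \rho_k=1-\epsilon_k,\qquad T_k=T_{k-1}/\rho_k,\qquad w_k=\epsilon_kT_k .$$

Then $T_k=\sum_{j\le k}w_j$, and (2.2) gives

$$\rho_{k+1}w_{k+1}\le w_k\le w_{k+1}\qquad(k\ge1). \tag{2.3}$$

The choice $m_k=k+1$ gives equal weights. The choice $m_k\equiv m$ gives $w_k=(1-1/m)^{-k}/m$ for $k\ge1$.

Let $\bar x_k$ and $\bar g_k$ be the weighted means of $x_0,\dots,x_k$ and $g_0,\dots,g_k$, and let

$$s_k=x_k-\bar x_{k-1},\qquad y_k=g_k-\bar g_{k-1}.$$

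Expanding about the means gives

$$\sum_{j<k}w_j\langle x_k-x_j,g_k-g_j\rangle=T_{k-1}\langle s_k,y_k\rangle+N_{k-1}/T_{k-1}.$$

The same computation applies to $D_k$ and $X_k$. Hence

$$\begin{aligned}N_k&=N_{k-1}/\rho_k+w_kT_{k-1}\langle s_k,y_k\rangle,\\ D_k&=D_{k-1}/\rho_k+w_kT_{k-1}\|y_k\|^2,\\ X_k&=X_{k-1}/\rho_k+w_kT_{k-1}\|s_k\|^2 .\end{aligned} \tag{2.4}$$

The normalized quantities $c_k=N_k/T_k^2$, $v_k=D_k/T_k^2$ and $\chi_k=X_k/T_k^2$ are the weighted covariance of points and gradients, the variance of the gradients, and the variance of the points.

## 3. Algorithm and properties

By (2.4), the least squares BB method (**LSBB Algorithm**) needs only two vectors and two scalars of history.

**Step 1** Choose $x_0\ne x_1$. Set $\bar x_0=x_0$, $\bar g_0=g_0$, $c_0=v_0=0$ and $k=1$.

**Step 2** If $g_k=0$, stop.

**Step 3** Form $s_k$ and $y_k$, and set

$$c_k=\rho_k(c_{k-1}+\epsilon_k\langle s_k,y_k\rangle),\qquad v_k=\rho_k(v_{k-1}+\epsilon_k\|y_k\|^2),$$

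$$\bar x_k=\bar x_{k-1}+\epsilon_ks_k,\qquad \bar g_k=\bar g_{k-1}+\epsilon_ky_k .$$

**Step 4** Set $x_{k+1}=x_k-(c_k/v_k)g_k$, increase $k$ by one, and return to Step 2.

**Remark 3.1.** We denote by LSBB($M$) the $M$-point method obtained by restricting both sums in (2.1) to $k-M<i<j\le k$, where $M\ge 2$. For either method, $\hat\alpha_k$ denotes the step size actually used, while $\alpha_k,X_k,N_k,D_k$ always refer to the full sums. A run that stops is continued by $x_j=x_k$, $g_j=0$ and $\hat\alpha_j=\alpha_j$.

**Assumption 3.1** The map $g$ has a zero $x^*$, and $\langle x-y,g(x)-g(y)\rangle\ge\mu\|x-y\|^2$ for all $x,y$, where $\mu>0$.

**Assumption 3.2** For all $x,y$, we have $\|g(x)-g(y)\|^2\le L\langle x-y,g(x)-g(y)\rangle$.

**Remark 3.2.** Both assumptions hold for $g=\nabla f$ if $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient [13, Section 2.1]. Our convergence proofs do not require $g$ to be a gradient. For example, they cover $g=I-F$ for any contraction $F$ with factor $\theta$, taking $\mu=1-\theta$ and $L=2$.

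Assumption 3.1 is in force throughout. Dividing $g$ by $\mu$ does not change the iterates, so in the proofs we take $x^*=0$, $\mu=1$ and $L=\kappa$. Put

$$G_k=\sum_{j\le k}w_jg_j,\qquad U_k=\sum_{j\le k}w_j\langle x_j,g_j\rangle,\qquad V_k=\sum_{j\le k}w_j\|g_j\|^2 .$$

**Lemma 1** The sequences $X_k,N_k,D_k,U_k,V_k$ are nondecreasing. For $k\ge1$,

$$0<X_k\le N_k\le D_k,\qquad T_k\|\bar x_k\|^2\le U_k\le V_k,$$

$$N_k=T_kU_k-T_k\langle\bar x_k,G_k\rangle,\qquad D_k=T_kV_k-\|G_k\|^2. \tag{3.1}$$

Moreover $\alpha_k,\hat\alpha_k\in(0,1]$, and under Assumption 3.2 both are at least $1/\kappa$.

**Proof.** Assumption 3.1 and the Cauchy–Schwarz inequality give

$$\|x-y\|^2\le\langle x-y,g(x)-g(y)\rangle\le\|g(x)-g(y)\|^2 .$$

Apply this, and Assumption 3.2 when it holds, term by term. Jensen's inequality gives the bound on $\bar x_k$, and (3.1) follows by expanding the sums. ∎

**Lemma 2** Let Assumption 3.2 hold, and put $\Gamma=10^6m_1\kappa^4$. Then

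$$V_{k+1}\le\Gamma V_k\quad(k\ge1),\qquad T_kV_k/\Gamma\le N_k\le D_k\le T_kV_k\quad(k\ge2).$$

**Proof.** The map $g$ is $\kappa$-Lipschitz, $\hat\alpha_k\le1$ and $w_{k+1}\le2w_k$. Hence $w_{k+1}\|g_{k+1}\|^2\le8\kappa^2w_k\|g_k\|^2$, which gives the first claim.

Let $k\ge2$ and $S=X_k/T_k=\sum_{j\le k}w_j\|x_j-\bar x_k\|^2$. For $j\ge1$ we have $\|g_j\|\le\kappa\|x_{j+1}-x_j\|$ and $w_j\le w_{j+1}$. Therefore

$$\sum_{j=1}^{k-1}w_j\|g_j\|^2\le4\kappa^2S,\qquad w_k\|g_k\|^2\le32\kappa^4S .$$

Since $1/m_1\le w_1\le w_0$, we also have

$$\|g_0\|^2\le2\|g_1\|^2+2\kappa^2\|x_1-x_0\|^2\le12m_1\kappa^2S .$$

Thus $V_k\le\Gamma S$, and Lemma 1 completes the proof. ∎

## 4. Global convergence of the algorithm

We compare $\alpha_k$ with the ideal step size $U_k/V_k$, which depends on the unknown solution. By (3.1), the two differ only through $G_k$. Lemmas 3 and 4 show that the iteration itself keeps $G_k$ small. Lemma 5 then shows that sufficient growth of $V_k$ halves any upper bound on the step sizes. Since $\alpha_k\ge1/\kappa$, this cannot happen indefinitely.

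Fix $\tau=10^{-3}$. A finite or infinite interval $I\subset\{2,3,\dots\}$ is called *regular* if $\epsilon_k\le\tau^2\alpha_k$ on $I$ and one of the following holds:

(a) $\hat\alpha_k=\alpha_k$ on $I$;

(b) Assumption 3.2 holds and $|\hat\alpha_k-\alpha_k|\le\Gamma^{-4}$ on $I$.

Case (b) is needed only for LSBB($M$). In Lemmas 3–6, $I$ is regular and all indices in the statements belong to $I$. We say that $H(A,p)$ holds if

$$\alpha_k\le A\quad\text{and}\quad\|G_k\|^2\le AD_k\qquad\text{for all }k\in I,\ k\ge p .$$

Under Assumption 3.2 this forces $A\ge1/\kappa\ge1/\Gamma$.

Write $r_k=(\alpha_k-\hat\alpha_k)g_k$. Since $x_k-\bar x_k=\rho_ks_k$ and $g_k-\bar g_k=\rho_ky_k$,

$$s_{k+1}=\rho_ks_k-\alpha_kg_k+r_k=\rho_k(s_k-\alpha_ky_k)-\alpha_k\bar g_k+r_k. \tag{4.1}$$

**Lemma 3** Suppose that $H(A,p)$ holds, and let $Z_k=w_kT_k\|s_{k+1}\|^2$. Then

$$Z_k\le4N_{p+1}+12AN_k\qquad(k>p).$$

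**Proof.** Let $J_j=N_j^2/D_j=\max_\alpha(2\alpha N_j-\alpha^2D_j)$. The maximum is attained at $\alpha_j$, and $J_j\le N_j$. For $j>p$, (2.3) and (2.4) give

$$\begin{aligned}w_jT_j\rho_j^2\|s_j-\alpha_jy_j\|^2&\le Z_{j-1}-2\alpha_j(\rho_jN_j-N_{j-1})+\alpha_j^2(\rho_jD_j-D_{j-1})\\&\le Z_{j-1}-\rho_jJ_j+J_{j-1}.\end{aligned}$$

Apply $\|a\|^2\le\|a+b\|^2+2\|a\|\|b\|$ with $a=s_{j+1}$ and $b=\alpha_j\bar g_j-r_j$. By (4.1) and $T_j\|\bar g_j\|\le\sqrt{AD_j}$,

$$Z_j+J_j\le Z_{j-1}+J_{j-1}+\epsilon_jJ_j+2\sqrt{A\epsilon_jJ_jZ_j}+2w_jT_j\|s_{j+1}\|\|r_j\|. \tag{4.2}$$

We sum the last three terms over $p<j\le k$.

By (2.4), $\epsilon_jD_j\le D_j-D_{j-1}$. Also $\alpha_j\le\min\{A,N_k/D_j\}$. Hence

$$\sum\epsilon_jJ_j\le\sum\alpha_j^2(D_j-D_{j-1})\le\int_0^\infty\min\{A,N_k/t\}^2\,dt=2AN_k .$$

By (2.3) and (2.4), $Z_j\le X_{j+1}-X_j$, so $\sum_{p<j<k}Z_j\le N_k$. By the Cauchy–Schwarz inequality, the square root terms with $j<k$ sum to at most $2\sqrt2AN_k$. The one with $j=k$ is at most

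$$Z_k/2+2A\epsilon_kJ_k\le Z_k/2+AN_k .$$

The terms containing $r_j$ vanish in case (a). In case (b), Lemma 2 bounds their sum by

$$\Gamma^{-4}\sum\left(Z_j+T_jw_j\|g_j\|^2\right)\le\Gamma^{-4}(N_{k+1}+T_kV_k)\le3\Gamma^{-2}N_k\le AN_k/10 .$$

Summing (4.2) therefore gives $Z_k/2\le Z_p+J_p+6AN_k$. Finally, $Z_p+J_p\le2N_{p+1}$. ∎

**Lemma 4** Suppose that $H(A,p)$ holds, $q>p$ and $AN_q\ge N_{p+1}$. Then

$$\|G_k-G_q\|\le25\tau\sqrt{AD_k}\qquad(k\ge q).$$

**Proof.** For $j\ge q$ put

$$P_j=m_jN_j,\qquad \phi_j=\frac{\epsilon_j}{\alpha_j}=\frac{D_j}{P_j},\qquad \psi_j=\frac{D_j}{\sqrt{P_j}},\qquad z_j=T_js_{j+1}.$$

The sequence $P_j$ is nondecreasing. Regularity gives $\phi_j\le\tau^2$ and $\psi_j\le\tau\sqrt{D_j}$. Lemma 3 gives $\|z_j\|=\sqrt{m_jZ_j}\le4\sqrt{AP_j}$.

By (4.1), $w_jg_j=\phi_j(z_{j-1}-z_j)+w_jr_j/\alpha_j$. Summation by parts yields

$$G_k-G_q=\phi_qz_q-\phi_kz_k+\sum_{j=q+1}^k(\phi_j-\phi_{j-1})z_{j-1}+\sum_{j=q+1}^k\frac{w_jr_j}{\alpha_j}. \tag{4.3}$$

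Since $D_j$ and $P_j$ are both nondecreasing,

$$\begin{aligned}|\phi_j-\phi_{j-1}|\sqrt{P_{j-1}}&\le\frac{D_j-D_{j-1}}{\sqrt{P_j}}+2D_{j-1}\left(\frac1{\sqrt{P_{j-1}}}-\frac1{\sqrt{P_j}}\right)\\&=3\,\frac{D_j-D_{j-1}}{\sqrt{P_j}}+2(\psi_{j-1}-\psi_j)\\&\le6\tau\left(\sqrt{D_j}-\sqrt{D_{j-1}}\right)+2(\psi_{j-1}-\psi_j).\end{aligned}$$

Thus the first three terms on the right of (4.3) have total norm at most

$$4\sqrt A\left[3\psi_q-\psi_k+6\tau\left(\sqrt{D_k}-\sqrt{D_q}\right)\right]\le24\tau\sqrt{AD_k}.$$

The last sum vanishes in case (a). In case (b) its norm is at most $\kappa\Gamma^{-4}\sqrt{T_kV_k}\le\tau\sqrt{AD_k}$, by Lemma 2. ∎

**Lemma 5** Suppose that $H(A,p)$ holds and that $p<q\le l<p'$ satisfy

$$AN_q\ge N_{p+1},\qquad \tau^2D_l\ge D_q,\qquad A^2V_{p'}\ge100V_{l+1}. \tag{4.4}$$

Then $H(A/2,p')$ holds.

**Proof.** Let $\zeta=26\tau=0.026$. For $k\ge l$, Lemma 4 gives

$$\|G_k\|\le\sqrt{AD_q}+25\tau\sqrt{AD_k}\le\zeta\sqrt{AD_k}.$$

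This proves the second half of $H(A/2,p')$.

Put $\beta_k=U_k/V_k$. From $\alpha_kD_k=N_k$ and Lemma 1,

$$|\alpha_k-\beta_k|=\frac{\left|\alpha_k\|G_k\|^2-T_k\langle\bar x_k,G_k\rangle\right|}{T_kV_k}\le\zeta^2A+\zeta\sqrt{A\beta_k}.$$

As $\alpha_k\le A$, this implies first $\beta_k\le2A$, and then, for $k\ge l$,

$$|\alpha_k-\beta_k|\le0.04A,\qquad|\hat\alpha_k-\beta_k|\le0.05A,\qquad\hat\alpha_k\le1.01A. \tag{4.5}$$

Consider $\Phi_j=w_j\|x_{j+1}\|^2+U_j^2/V_j$, and write $\Delta$ for the backward difference. We have $U_j^2/V_j=\max_\beta(2\beta U_j-\beta^2V_j)$, with the maximum at $\beta_j$. Hence

$$\Delta(U_j^2/V_j)\le2\beta_j\Delta U_j-\beta_j^2\Delta V_j .$$

This step, like the corresponding one in Lemma 3, is the "be the leader" argument of online learning [14].

Next, $w_j-w_{j-1}\le\epsilon_jw_j$ and $w_j\|x_j\|^2\le\Delta U_j$. Therefore

$$w_j\|x_{j+1}\|^2-w_{j-1}\|x_j\|^2\le(\epsilon_j-2\hat\alpha_j)\Delta U_j+\hat\alpha_j^2\Delta V_j .$$

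Add the last two inequalities. Using (4.5), $\epsilon_j\le\tau^2A$ and $\hat\alpha_j^2-\beta_j^2\le2\hat\alpha_j(\hat\alpha_j-\beta_j)$, we obtain

$$\Delta\Phi_j\le0.101\,(A\,\Delta U_j+A^2\Delta V_j)\qquad(j>l).$$

Also $\Phi_l\le w_{l+1}\|g_{l+1}\|^2+V_l=V_{l+1}$. For $k\ge p'$, sum over $l<j\le k$ and divide by $A^2V_k$. The number $t=\beta_k/A$ then satisfies

$$t^2\le0.01+0.101(t+1).$$

Hence $t<0.4$, and (4.5) gives $\alpha_k\le A/2$. ∎

**Lemma 6** Let Assumption 3.2 hold, and let $p_0=\min I$. Then $V_k\le\Theta V_{p_0}$ on $I$, where $\Theta=\Gamma^{25\log_2\Gamma}$.

**Proof.** By Lemmas 1 and 2, $H(\Gamma,p_0)$ holds. Suppose that $H(A,p)$ holds and that $V_k>\Gamma^{12}V_p$ for some $k\in I$. Let $q,l,p'$ be the first indices with

$$V_q\ge\Gamma^3V_p,\qquad V_l\ge\Gamma^2V_q,\qquad V_{p'}\ge\Gamma^4V_l .$$

Since $V_{j+1}\le\Gamma V_j$, they lie in $I$ and $V_{p'}\le\Gamma^{12}V_p$.

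By Lemma 2, both $N_j/N_i$ and $D_j/D_i$ are at least $V_j/(\Gamma V_i)$ for $j\ge i\ge2$. Together with $A\ge1/\Gamma$ and $\Gamma\ge10^6$, this gives (4.4). Hence $H(A/2,p')$ holds.

Because $A$ cannot fall below $1/\Gamma$, at most $2\log_2\Gamma$ halvings are possible. Thus $V_k\le\Gamma^{12(2\log_2\Gamma+1)}V_{p_0}\le\Theta V_{p_0}$ on $I$. ∎

**Theorem 1** Let Assumptions 3.1 and 3.2 hold, and suppose that $m_k\ge10^6\kappa$ for some $k$. Then, for all $x_0\ne x_1$, LSBB satisfies

$$\sum_kw_k\|g_k\|^2<\infty .$$

In particular, $x_k\to x^*$ and $\|x_k-x^*\|=o(w_k^{-1/2})$.

**Proof.** Since $\alpha_k\ge1/\kappa$, some interval $\{k\ge p_0\}$ is regular. Lemma 6 bounds $V_k$. The remaining claims follow from $\|x_k\|\le\|g_k\|$ and $w_k\ge w_1$. ∎

**Remark 4.1.** Any sequence $m_k\to\infty$ obeying (2.2) works for all $\kappa$ at once. The proof treats one run at a time, so $m_k$ may also depend on the iterates.

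## 5. Convergence properties for nonsmooth convex functions

We now let $g_k$ be an arbitrary element of $\partial f(x_k)$.

**Assumption 5.1** The function $f$ is continuous and $\mu$-strongly convex. There are constants $L,L_0$ such that $\|g-g'\|\le L\|x-x'\|+L_0$ whenever $g\in\partial f(x)$ and $g'\in\partial f(x')$.

This covers the sum of a smooth strongly convex function and a Lipschitz convex function, such as the elastic net and support vector machine objectives. In case (a), Lemmas 1 and 3–5 use Assumption 3.1 only between the pairs $(x_j,g_j)$ and $(x^*,0)$. They therefore remain valid.

**Theorem 2** Let Assumption 5.1 hold and let $m_k=k+1$. Then LSBB converges to the minimizer for all $x_0\ne x_1$ and all choices of subgradients.

**Proof.** Here $w_k=1$ and $T_k=k+1$. By (2.4), $S_k=X_k/T_k$ and $W_k=D_k/T_k$ are positive and nondecreasing for $k\ge1$. Assumption 5.1 gives $D_k\le2L^2X_k+L_0^2T_k^2$, so

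$$1/\alpha_k\le2L^2+L_0^2T_k/S_k. \tag{5.1}$$

In particular $\sum\alpha_k=\infty$. We claim that either $V_k$ is bounded or $\alpha_k\to0$.

(i) Suppose that $S_k$ is bounded. If $W_k\to\infty$, then $\alpha_k\le\sqrt{S_k/W_k}\to0$. Otherwise $\alpha_k\ge S_1/\sup W_j>0$, and

$$\sum_{k\ge1}\alpha_k^2\|g_k\|^2=\sum_{k\ge1}\|x_{k+1}-x_k\|^2\le4\sup S_j .$$

So $V_k$ is bounded.

(ii) Suppose that $S_k\to\infty$. By (5.1), $\epsilon_k/\alpha_k\to0$, so some interval $\{k\ge p\}$ is regular. For $K>p$ put

$$A_K=\max\Big\{1,\ \max_{p\le k\le K}\|G_k\|^2/D_k\Big\}.$$

Apply Lemma 4 on $\{p,\dots,K\}$ with $A=A_K$ and $q=p+1$. It gives $\sqrt{A_K}\le\sqrt{A_{p+1}}+25\tau\sqrt{A_K}$. Hence $H(4A_{p+1},p)$ holds on $\{k\ge p\}$. In this case $N_k,D_k\to\infty$. If also $V_k\to\infty$, Lemma 5 can be applied indefinitely, and $\alpha_k\to0$. The claim is proved.

If $V_k$ is bounded, then $\|x_k\|\le\|g_k\|\to0$. If $\alpha_k\to0$, then $\|g_k\|\le L\|x_k\|+L_0$ gives, for large $k$,

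$$\|x_{k+1}\|^2\le(1-\alpha_k)\|x_k\|^2+2L_0^2\alpha_k^2 .$$

For each $\delta>0$ it follows that eventually $\|x_{k+1}\|^2-\delta\le(1-\alpha_k)(\|x_k\|^2-\delta)$. Since $\sum\alpha_k=\infty$, we get $\limsup\|x_k\|^2\le\delta$. ∎

## 6. Linear convergence

**Theorem 3** There is an absolute constant $C$ with the following property. Let Assumptions 3.1 and 3.2 hold, let $m_k\equiv m\ge10^6\kappa$, and put $\rho=1-1/m$. Then, for all $x_0\ne x_1$ and all $k$:

(i) LSBB satisfies $\|g_k\|^2\le e^{C\log^2m}\rho^k(\|g_0\|^2+\|g_1\|^2)$;

(ii) if $M\ge Cm\log^2m$, LSBB($M$) satisfies the same bound with $\rho^{k/2}$ in place of $\rho^k$.

**Proof.** We have $\Gamma\le m^5$, $w_k\ge\rho^{-k}/m$ and $V_1\le\|g_0\|^2+\|g_1\|^2$.

(i) The interval $\{k\ge2\}$ is regular. Lemmas 2 and 6 give $V_k\le\Gamma\Theta V_1$, which proves the bound.

(ii) Choose $C$ so large that $\Gamma^7\Theta\le\rho^{-M/2}$. For $k<M$ we have $\hat\alpha_k=\alpha_k$. For $k\ge M$, the pairs omitted by LSBB($M$) contribute to $D_k$ an amount

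$$D_k'\le2T_kV_{k-M}+2T_{k-M}V_k .$$

The number $\alpha_k$ is a convex combination of $\hat\alpha_k$ and a number in $[0,1]$, the latter having weight $D_k'/D_k$. By Lemma 2,

$$|\hat\alpha_k-\alpha_k|\le2\Gamma\left(V_{k-M}/V_k+\rho^M\right). \tag{6.1}$$

We claim that $V_{i+M}\le\Gamma^7\Theta V_i$ for every $i\ge1$. We may assume that $V_{i+M}\ge\Gamma^6V_i$. Let $p_0$ be the first index with $V_{p_0}\ge\Gamma^6V_i$, so that $V_{p_0}\le\Gamma^7V_i$. On $\{p_0,\dots,i+M\}$, (6.1) gives $|\hat\alpha_k-\alpha_k|\le4\Gamma^{-5}\le\Gamma^{-4}$. This interval is therefore regular, and Lemma 6 proves the claim.

Iterating the claim gives $V_k\le\Gamma^7\Theta\rho^{-k/2}V_1$, which proves (ii). ∎

For $m=10^6\kappa$, the gradient is reduced by a factor $\delta$ within $O(\kappa\log(1/\delta)+\kappa\log^22\kappa)$ iterations. The first term has the same order as for the best constant step size. A linear rate can also be obtained without knowing $\kappa$.

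**Corollary 1** Let Assumptions 3.1 and 3.2 hold. Take $m_1=2$. Set $m_{k+1}=m_k+1$ if $w_k\|g_k\|^2>\|g_0\|^2+\|g_1\|^2$, and $m_{k+1}=m_k$ otherwise. Then LSBB converges R-linearly for all $x_0\ne x_1$.

**Proof.** If $m_k\to\infty$, Theorem 1 gives $w_k\|g_k\|^2\to0$. The increases then stop, which is a contradiction. Hence $m_k$ is eventually constant. From then on $w_k$ grows geometrically while $w_k\|g_k\|^2$ stays bounded. ∎

## 7. Lower bounds on the memory

We write $x^{(j)}$ for coordinates, $e_j$ for unit vectors, and $t_+=\max\{t,0\}$. First consider any $M$-point formula

$$\alpha_k=\frac{\sum_{0\le i<j<M}a_{ij}\langle x_{k-i}-x_{k-j},g_{k-i}-g_{k-j}\rangle}{\sum_{0\le i<j<M}a_{ij}\|g_{k-i}-g_{k-j}\|^2},\qquad a_{ij}\ge0,\quad\sum a_{ij}=1. \tag{7.1}$$

Call it *balanced* if, for each $i$, the pairs containing $i$ have total weight at least $1/M$. Formulas (1.3) and (1.4) are balanced, as are equal weights on all pairs or on consecutive pairs.

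**Theorem 4** There is an absolute constant $C$ such that, for every $M\ge2$, some smooth strongly convex function on $R^3$ with $\kappa\le CM$ has $M$ starting points from which no balanced formula (7.1) converges.

**Proof.** Let $\lambda=\Lambda M$, where $\Lambda$ is a large absolute constant. Let $h$ be the even function with $h(0)=0$ and $h'(t)=\max\{-1,\min\{1,2t\}\}$. Define

$$f(x)=\tfrac12\|x\|^2+h(x^{(1)})+\tfrac\lambda2\left(x^{(1)}-10x^{(2)}\right)_+^2+\tfrac\lambda2\left(-x^{(1)}-10x^{(3)}\right)_+^2 .$$

Then $\kappa\le3+202\lambda$. Put

$$R_+=\{x:\ 1/2\le x^{(1)}\le1,\ \ x^{(1)}/10\le x^{(2)}\le1,\ \ x^{(3)}=0\}.$$

Let $R_-$ be its image under $x\mapsto(-x^{(1)},x^{(3)},x^{(2)})$, which is a symmetry of $f$. On $R_\pm$ we have $g(x)=x\pm e_1$.

Suppose that the last $M$ points are distinct and lie in $R_-$. Then the step size is $1$, and the next point is $x_k=e_1$. There $g_k=2e_1+\lambda u$, where $u=(1,-10,0)$.

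Consider any window consisting of $e_1$ and points of $R_+\cup R_-$. A pair $(e_1,x)$ contributes $\lambda\langle e_1-x,u\rangle+O(1)$ to the numerator of (7.1) and $101\lambda^2+O(\lambda)$ to the denominator. Every other pair contributes $O(1)$ to both. By balance, the step size equals

$$\frac{\theta+O(1/\Lambda)}{101\lambda},$$

where $\theta$ is an average of the numbers $\langle e_1-x,u\rangle$. These numbers lie in $[3/2,2]$ on $R_-$ and in $[1,11]$ on $R_+$.

Hence $x_{k+1}=e_1-\theta u/101+O(1/\Lambda)$ with $\theta\in[3/2,2]$, and its third coordinate is zero. For large $\Lambda$, this point lies in $R_+$ at distance at least $0.01$ from the relative boundary. By induction, each of the next $M-1$ steps stays in the same plane and has length $O(1/\lambda)$, for a total of $O(1/\Lambda)$. Each strictly decreases $x^{(1)}$.

So $x_{k+1},\dots,x_{k+M}$ are distinct points of $R_+$. By symmetry the argument repeats, and the iterates visit $e_1$ and $-e_1$ infinitely often. ∎

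In LSBB old points never drop out, so a different construction is needed.

**Theorem 5** There are absolute constants $C$ and $m_0$ with the following property. For every $m\ge m_0$ there are a smooth strongly convex function on $\ell^2$ with $\kappa\le Cm$ and starting points at distance $1$ from $x^*$ such that LSBB with $m_k\equiv m$ satisfies

$$\max_{j\le k}\|x_j-x^*\|\ge2^{k/(Cm)-2}\qquad\text{for all }k .$$

**Proof.** We use a chain function that reveals one coordinate per iteration, as in the classical lower bounds [13]. In each round, one large gradient slows the method down. The variance of the points then becomes large compared with the fading trace of that gradient. This permits a step that doubles the scale.

Fix a large absolute constant $\Omega$, and put

$$t_1=\tfrac32\log\Omega,\qquad t^*=\Omega^2,\qquad B=e^{t^*+1},\qquad\Lambda=16B^{13},\qquad\lambda=\Lambda m .$$

We take $m$ large in terms of $\Omega$, and write $\epsilon=1/m$ and $\rho=1-\epsilon$.

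*Part 1. The function.* For numbers $b_j\in(0,1]$ to be chosen, let

$$f(x)=\tfrac12\|x\|^2+\tfrac\lambda2\left(x^{(1)}-x^{(2)}-1+\tfrac1\Lambda\right)_+^2+\tfrac\lambda2\sum_{j\ge2}\left(b_jx^{(j)}-x^{(j+1)}\right)_+^2 .$$

Then $x^*=0$ and $\kappa\le1+4\lambda$. Take $x_0=-e_1$ and $x_1=e_1$, so that $g_0=x_0$. We shall have

$$g_k=x_k+\nu_k(b_ke_k-e_{k+1})\qquad(k\ge1), \tag{7.2}$$

with $b_1=1$ and $\nu_1=m$. Write $d_k=\alpha_k\nu_k$ and $\sigma_k=m\alpha_k$. Direct calculation gives $\alpha_1=(m+2)/(m^2+2m+2)$, so $d_1=\sigma_1\in(0.9,1)$.

For $k\ge2$ we maintain the following properties, which hold for $k=2$:

- $-1\le x_k^{(1)}\le0$, $x_k^{(k)}=d_{k-1}$, and $x_k^{(j)}=0$ for $j>k$;
- $0\le x_k^{(j+1)}\le d_j$ for $1\le j<k$;
- $x_k^{(j+1)}\ge b_jx_k^{(j)}$ for $2\le j<k$, with $2b_j$ in place of $b_j$ when $j=k-1$.

They imply (7.2) with $\nu_k=\lambda b_kd_{k-1}$, whatever the later $b_j$ are. We may therefore choose $\nu_k$ at iteration $k$ and let it define $b_k$.

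The step multiplies the coordinates below $k$ by $1-\alpha_k$ and coordinate $k$ by $1-\alpha_k-\lambda\alpha_kb_k^2$. It creates the new coordinate $d_k=\lambda\alpha_kb_kx_k^{(k)}$. So the properties pass to $k+1$ provided that

$$2/\lambda\le\alpha_k\le1/2,\qquad\lambda\alpha_kb_k^2\le1/4. \tag{7.3}$$

Our choices will satisfy $\nu_k\le2B^2\nu_{k-1}$, and we shall prove by induction that

$$B^{-4}\le\sigma_k\le B. \tag{7.4}$$

At index $k-1$, (7.4) gives $b_k=\nu_k/(\Lambda\sigma_{k-1}\nu_{k-1})\le2B^6/\Lambda\le1$. At index $k$, it then gives (7.3).

*Part 2. Estimates of the step size.* Put

$$\omega_k=\epsilon^2\sum_{j=1}^k\rho^{k-j}\nu_j^2,\qquad\eta_k=\epsilon\sum_{j=1}^k\rho^{k-j}\nu_jd_j .$$

We have

$$c_k=\chi_k+\epsilon\sum_{j=1}^k\rho^{k-j}\langle x_j-\bar x_k,g_j-x_j\rangle .$$

Let $k\ge2$. For $j=1$ the inner product is at most $3m\le4\nu_1d_1$. For $2\le j<k$ it is at most $\nu_j^2/\lambda+\nu_jd_j\le2\nu_jd_j$. For $j=k$ it is at most $\nu_k^2/\lambda$.

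Coordinate $k+1$ of $y_k$ equals $-\nu_k$, so Step 3 of the algorithm gives $v_k\ge m\omega_k/2$. Also (7.2) gives $v_k\le2\chi_k+4m\omega_k$. Consequently

$$\chi_k\le c_k\le\chi_k+4\eta_{k-1}+\frac{\epsilon\nu_k^2}\lambda,\qquad\frac{c_k}{4\omega_k+2\epsilon\chi_k}\le\sigma_k\le\frac{2c_k}{\omega_k}. \tag{7.5}$$

Lemma 1, (2.4) and Jensen's inequality give, respectively,

$$c_k\ge\rho^2c_{k-1},\qquad\chi_k\ge\rho\chi_{k-1},\qquad\chi_k\ge\rho^{k-i}\|\bar x_i-\bar x_k\|^2\quad(i<k). \tag{7.6}$$

*Part 3. One round.* Call an index $p$ *good* if

$$1+\sum_{j=1}^pd_j^2\le3d_p^2,\qquad\eta_p\le2d_p^2,\qquad\omega_p\le2d_p^2 .$$

The index $1$ is good. Given a good $p$, we construct a good $p'\le p+(t^*+1)m$ with $d_{p'}=2d_p$. Since $\|x_{p+1}\|\ge d_p$, this proves the theorem.

Measure lengths and gradients in units of $d_p$, so that $d_p=1$. For $k>p$ define $t=t(k)$ by $e^{-t}=\rho^{k-p}$. Then $(k-p)/m\le t\le2(k-p)/m$. The round has four phases.

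(a) Take $\nu_{p+1}=m\sqrt\Omega$.

(b) Take $\nu_k=1$ up to and including the first index $k_2$ at which $t>t_1$ and $\chi_k\ge100\sqrt{\Omega e^{-t}}$.

(c) Double $\nu_k$ at each iteration as long as the result is at most $m/B^2$.

(d) At the next index $p'$, choose $\nu_{p'}\le m$ so that $d_{p'}=2$.

Since $\nu_p=m/\sigma_p\ge m/B$, all ratios $\nu_k/\nu_{k-1}$ are at most $2B^2$. The estimates below concern indices with $t\le t^*+1$, for which $e^{-t}\ge1/B$. Parts 4 and 5 show that the round ends within this range.

At $k=p+1$, (7.5) gives $c_k\le12$ and $\sigma_k\le24/\Omega$. Hence $d_{p+1}\le24/\sqrt\Omega$ and $\epsilon\nu_{p+1}d_{p+1}\le24$.

As long as $\sigma_j\le B$, phases (b) and (c) add at most $3/B^2$ to each of $\sum d_j^2$, $\eta_k$ and $\omega_k$. Indeed, phase (b) adds $o(1)$ as $m\to\infty$, and phase (c) adds at most $2/B^2$. Thus, for $p<k<p'$,

$$\Omega e^{-t}\le\omega_k\le2\Omega e^{-t},\qquad\eta_k\le27e^{-t},\qquad\max_{j\le k+1}\|x_j\|^2\le4. \tag{7.7}$$

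At $k=p'$ the same bounds on $\omega_k$ hold, with $\epsilon^2\nu_{p'}^2$ added to the upper one. By (7.5),

$$c_k\le\chi_k+110e^{-t}\le114\quad(p+2\le k\le p'),\qquad\sigma_k\ge\frac{c_k}{5\omega_k}\quad(p<k\le p'). \tag{7.8}$$

The first bound gives $\sigma_k\le228B/\Omega\le B$. Next, $c_p=\alpha_pv_p\ge\alpha_p\epsilon\nu_p^2/2\ge1/(2B)$. By (7.6), $c_k\ge1/(2B^3)$, and so $\sigma_k\ge1/(30\Omega B^3)\ge B^{-4}$. These bounds on $\sigma_k$ use (7.4) only at earlier indices. This closes the induction for (7.4).

*Part 4. Phase (b) ends with $t\le t^*$.* Let $k_1$ be the last index with $t\le t_1$. We first show by induction that $\sigma_k\le256/\Omega$ for $p<k\le k_1$. This is known for $k=p+1$.

In phase (b) we have $\|g_j\|\le4$. By the induction hypothesis, the points $x_{p+2},\dots,x_k$ therefore lie within $1024t_1/\Omega$ of $x_{p+2}$. The earlier points have total normalized weight $e^{-t}/\rho$. Since $e^{-t}\ge\Omega^{-3/2}$,

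$$\chi_k\le16e^{-t}/\rho+(1024t_1/\Omega)^2\le18e^{-t}.$$

Now (7.5), (7.7) and (7.8) give $\sigma_k\le256/\Omega$, as required.

Follow the coordinate $z_k=x_k^{(p+1)}$ and its weighted mean $\bar z_k$. We have $z_k=0$ for $k\le p$, $z_{p+1}=1$, $z_{p+2}\ge0.7$, and $z_{k+1}=(1-\alpha_k)z_k$ afterwards. Hence $z_k\ge2/3$ for $p<k\le k_1$, and

$$\bar z_{k_1}\ge1/2. \tag{7.9}$$

By (7.6) with $i=p$, we get $\chi_k\ge e^{-t}/4$ at $k=k_1$, and hence for all later $k$. Therefore $\sigma_k\ge1/(40\Omega)$ for the rest of phase (b).

Suppose that phase (b) has not ended by the last index $k^*$ with $t\le t^*$. Then $z_k\le\exp(-(k-k_1)/(40\Omega m))$ for $k_1\le k\le k^*$. This is at most $1/8$ once $t\ge t^*/2$. At time $k^*$, the points before that have total normalized weight at most $1/8$. Hence $\bar z_{k^*}\le1/4$.

On the other hand, cut $[k_1,k^*]$ into blocks on each of which $t$ increases by an amount in $[1,3]$. At the end of each block, $\chi_k<100\sqrt{\Omega e^{-t}}$. Applying (7.6) to each block gives

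$$\|\bar x_{k^*}-\bar x_{k_1}\|\le\sum_{i\ge1}10e^{3/2}\left(\Omega e^{1-t_1-i}\right)^{1/4}=O(\Omega^{-1/8})<1/4 .$$

This contradicts (7.9).

*Part 5. The long step.* Let $\gamma=\sqrt{\Omega e^{-t(k_2)}}\le\Omega^{-1/4}$. Phase (c) lasts $O(\log m)$ iterations, so $t(p')\le t^*+1$ and $\chi_{p'}\ge90\gamma$.

The trial value $\nu_{p'}=\gamma m$ gives $\omega_{p'}\le3\gamma^2$. By (7.8), it then gives

$$d_{p'}=\gamma\sigma_{p'}\ge\frac{90\gamma^2}{15\gamma^2}=6 .$$

The number $d_{p'}$ depends continuously on $\nu_{p'}$ and tends to zero with it. So some $\nu_{p'}\in(0,\gamma m)$ gives $d_{p'}=2$.

For this choice, the left sides of the three conditions defining a good index are at most $8$, $27e^{-t}+2\gamma$ and $3\gamma^2$. The right sides are $12$, $8$ and $8$. Hence $p'$ is good. ∎

**Remark 7.1.** Let $m^*(\kappa)$ be the infimum of the numbers $\bar m\ge 2$ such that LSBB converges globally, for every constant memory length $m\ge\bar m$, on all functions on Hilbert spaces with condition number at most $\kappa$. Theorems 3 and 5 give

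$$m^*(\kappa)=\Theta(\kappa)\qquad(\kappa\to\infty).$$

Restricting the function of Theorem 5 to $R^n$ preserves $x_0,\dots,x_n$. Thus, for $m_0\le m\le\kappa/C$, no error bound independent of $n$ is possible.

## 8. Conclusion

Fitting the step size to more points, as proposed in [11], can replace both the line search and the safeguard, provided that all pairs of points are used with fading weights. The memory length needed for a dimension-free guarantee has exactly the order of the condition number, and $O(\kappa\log^22\kappa)$ points suffice. With equal weights, the same formula also minimizes nonsmooth strongly convex functions.

The results are theoretical. The constants have not been optimized, no numerical experiments were carried out, and we make no claim that LSBB is faster than safeguarded BB methods. We have not determined the threshold for LSBB in a fixed dimension, whether the logarithmic factor in Theorem 3(ii) is necessary, or whether (1.4) itself converges globally when $M$ is large compared with $\kappa$.
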